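# ALMOST SURE LIMITS OF BAYES ESTIMATES OF ENTROPY AND INFORMATION ON DIRICHLET TESSELLATIONS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

*We study Dirichlet process estimates of entropy and Kullback–Leibler information computed on the Dirichlet (Voronoi) tessellation of an i.i.d. sample from an arbitrary density on $\mathbb R^d$. The strength of the prior is fixed, and the smoothing window may contain any number $k=o(n)$ of cells. After correction by a distribution-free constant, which vanishes as $k\to\infty$, the posterior mean and the posterior distribution of the quantized information converge almost surely to the true information, finite or infinite. This holds for every model distribution, without smoothness, boundedness, support, or tail conditions. The same holds for entropy, with windows trimmed to unit radius, whenever the integer part of an observation has finite entropy. The main tool is a distribution-free bound on the probability that a cell has small mass.*

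**Keywords** Dirichlet process; Kullback–Leibler information; Spacings; Strong consistency; Voronoi tessellation.

**JEL Classification** C11; C13; C14; C52.

## 1. INTRODUCTION

An index of fit is most needed when little is known about the distribution of the data. Its validity should therefore depend as little as possible on assumptions about that distribution. Let $X,X_1,X_2,\dots$ be independent, with distribution $F$ and density $f$ on $\mathbb R^d$, and let $F^*$ be a candidate model. The quantities to be estimated are

$$K(F:F^*)=\int\log\frac{dF}{dF^*}\,dF,\qquad H(F)=-\int\log f\,dF, \tag{1}$$

where $K(F:F^*)=\infty$ unless $F\ll F^*$.

For $d=1$, Mazzuchi et al. (2008) partitioned the line at the midpoints of the ordered sample. They evaluated a quantized entropy with window parameter $m$ on this partition and averaged it over a Dirichlet process posterior. Their Theorem 3 asserts convergence in probability to $H(F)$ when $f$ is absolutely continuous, $m\to\infty$, and $m/n\to0$. The argument is a reduction to Vasicek (1976). Their Theorem 5 treats the index of fit when the model is true. Al-Labadi et al. (2019) proposed another univariate Dirichlet process estimate, also with a growing window.

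The midpoint partition is the one-dimensional Voronoi tessellation. The closest multivariate result is the strong law of Jiménez and Yukich (2002) for statistical distances computed from single Voronoi cells. To our knowledge, that law requires regularity conditions on the densities. The related limit theory of Baryshnikov et al. (2009) assumes that both densities are bounded away from zero and infinity on a common compact convex support. Ranneby et al. (2005) considered the cells for maximum spacing estimation, and Learned-Miller (2004) proposed unions of cells for entropy estimation. Devroye et al. (2017) found the limit distribution of the mass of one cell for every density. Their result does not control averages of logarithms, which a few very small cells could dominate.

More is known about other estimates. Density-free consistency of histogram entropy estimates goes back to Györfi and van der Meulen (1987). Wang et al. (2005) and Silva and Narayanan (2010) obtained strongly consistent two-sample estimates of information from partitions with a growing number of observations per cell. For the nearest neighbor entropy estimate and finite $H(F)$, Devroye and Györfi (2021) proved that $L_1$ consistency is equivalent to $E\log(1+|X|)<\infty$. They proved almost sure consistency for bounded support.

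This article determines the almost sure limits of the tessellation estimates in every dimension, simultaneously for all window sizes $k=o(n)$, fixed or growing. For information, the only assumption on $F$ and $F^*$ is that $F$ has a density. For entropy, we trim the windows and assume that the integer part of $X$ has finite entropy, which is weaker than a logarithmic moment. The original univariate estimate is covered under a logarithmic moment and a condition on its end points. We also show that the latter condition cannot simply be omitted.

Section 2 treats entropy, and Section 3 treats the index of fit. Examples follow in Section 4 and conclusions in Section 5. All proofs are in the Appendix.

## 2. THE MULTIVARIATE CONTINUOUS CASE

Write $\lambda$ for Lebesgue measure, $B(x,r)$ for the closed Euclidean ball, and $\psi$ for the digamma function.

### 2.1. Quantized Entropy on a Tessellation

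The cell $V_i$ consists of the points whose nearest observation among $X_1,\dots,X_n$ is $X_i$, with ties given to the smallest index. The cells are convex and partition $\mathbb R^d$. We call $X_i$ the nucleus of $V_i$. A window of size $k\le n$ is a union $W_i=\bigcup_{j\in N_i}V_j$ formed by one of two rules.

(a) *Nearest neighbor windows*, in any dimension. The set $N_i$ indexes the $k$ observations closest to $X_i$, including $X_i$.

(b) *Rank windows*, for $d=1$ and $k=1$ or $k=2m$. Let $y_1<\dots<y_n$ be the order statistics. If $k=2m$ and $X_i=y_r$, then $N_i$ indexes those of $y_{r-m+1},\dots,y_{r+m}$ that exist. If $k=1$, which corresponds to $m=0$, then $N_i=\{i\}$.

One rule is fixed throughout, and $k_i$ denotes the number of elements of $N_i$. The quantized entropy of a probability measure $P$ is

$$H_{k,n}(P)=-\sum_{i=1}^nP(V_i)\log\frac{P(W_i)}{A_i},\qquad A_i=\lambda\{W_i\cap B(X_i,1)\}. \tag{2}$$

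Some trimming is necessary because the outer cells are unbounded. For rank windows one may instead choose end points $\xi_0\le y_1$ and $\xi_n\ge y_n$ and take $A_i=\lambda(W_i\cap[\xi_0,\xi_n])$. We denote this version by $H^\xi_{k,n}(P)$. It is the quantized entropy of Mazzuchi et al. (2008).

Now add a point at the origin to a Poisson process of unit intensity on $\mathbb R^d$, and let $\mathcal W_k$ be the window of that point. Define

$$c_k=\psi(k+1)-E\log\lambda(\mathcal W_k). \tag{3}$$

This constant depends only on $k$, $d$, and the window rule.

**Lemma 1.**

(i) *Each $c_k$ is finite, $c_k\to0$ as $k\to\infty$, and $c_1\ge\psi(2)>0$.*

(ii) *For rank windows,*

$$c_k=\sum_{j=1}^\infty\frac{(j+1)!\,k!}{j\,2^j\,(k+j)!}>0. \tag{4}$$

*In particular, $c_1=\log2$ and $c_2=\frac52-3\log2$.*

### 2.2. Limit of the Bayes Estimate

Give $P$ a Dirichlet process prior (Ferguson, 1973) with prior guess $F_0$ and fixed strength $\mathcal B\ge0$. Put $b_i=\mathcal BF_0(V_i)$ and $\bar b_i=\mathcal BF_0(W_i)$. The posterior law of the cell probabilities is

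$$(P(V_1),\dots,P(V_n))\sim\text{Dirichlet}(1+b_1,\dots,1+b_n). \tag{5}$$

Only (5) is used below. Thus $F_0$ may be any distribution and may depend on the data, as a fitted maximum entropy model does.

Let $E_n$ denote expectation under (5). The calculation in Theorem 1 of Mazzuchi et al. (2008) requires only that $i\in N_i$. It gives the Bayes estimate

$$E_nH_{k,n}(P)=\psi(n+\mathcal B+1)-\sum_{i=1}^n\frac{1+b_i}{n+\mathcal B}\left[\psi(k_i+\bar b_i+1)-\log A_i\right]. \tag{6}$$

For functionals $Y_n$ of $P$ and a real number $y$, write $Y_n\rightsquigarrow y$ if $E_n|Y_n-y|\to0$. Write $Y_n\rightsquigarrow\infty$ if $E_n(t-Y_n)^+\to0$ for every real $t$, and $Y_n\rightsquigarrow-\infty$ if $-Y_n\rightsquigarrow\infty$. In each case the posterior mean tends to the limit and the posterior distribution concentrates there.

Let $p(x)$ be the $F$-probability of the cube $z+[0,1)^d$, $z\in\mathbb Z^d$, that contains $x$. We use the condition of Rényi (1959) on the integer part of $X$:

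$$H([X])=-E\log p(X)<\infty. \tag{7}$$

It follows from $E\log(1+|X|)<\infty$, by comparison with probabilities proportional to $(1+|z|)^{-d-1}$.

**Theorem 1.** *Let $F$ have a density on $\mathbb R^d$.*

(i) *Under (7), $H(F)$ exists in $[-\infty,\infty)$. With probability one, simultaneously for all sequences $k=k(n)$ with $k/n\to0$,*

$$H_{k,n}(P)+c_k\rightsquigarrow H(F).$$

(ii) *Let $d=1$, use rank windows, and assume $E\log(1+|X|)<\infty$. With probability one, $H^\xi_{k,n}(P)+c_k\rightsquigarrow H(F)$ simultaneously for all sequences of window sizes and end points $\xi_0\le y_1$, $\xi_n\ge y_n$ such that*

$$\frac kn\log(2+|\xi_0|+|\xi_n|)\to0. \tag{8}$$

The exceptional null set does not depend on the sequence, so $k$ may be chosen from the data. The correction can be omitted when $k\to\infty$. The next remark amends Remark 1 and Theorem 3 of Mazzuchi et al. (2008).

**Remark 1.** (i) For $m=0$, vanishing cell lengths do not ensure consistency. For $f(x)=6x(1-x)$ on $[\xi_0,\xi_n]=[0,1]$, the uncorrected estimate tends almost surely to $H(F)-\log2$.

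(ii) Condition (8) cannot be replaced by $m\to\infty$ and $m/n\to0$. For logistic data, $m=\lfloor n/\log\log\log n\rfloor$, and any end points enclosing the data, $E_nH^\xi_{2m,n}(P)\to\infty$ in probability.

## 3. INFORMATION INDEX OF FIT

Mazzuchi et al. (2008) estimate information by a difference of two entropies. We instead measure each window by the model, which makes trimming unnecessary:

$$K_{k,n}(P:F^*)=\sum_{i=1}^nP(V_i)\log\frac{P(W_i)}{F^*(W_i)}. \tag{9}$$

The value is $\infty$ if some denominator vanishes. The posterior mean is the negative of (6) with $A_i=F^*(W_i)$. For $k=1$, (9) is the information between two discrete distributions and is therefore nonnegative.

The following is our main result.

**Theorem 2.** *Let $F$ have a density on $\mathbb R^d$, and let $F^*$ be any Borel probability measure on $\mathbb R^d$. With probability one, simultaneously for all sequences $k=k(n)$ with $k/n\to0$,*

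$$K_{k,n}(P:F^*)-c_k\rightsquigarrow K(F:F^*)\in[0,\infty].$$

The difficulty is to bound cell masses from below. The largest ball centered at the nucleus and contained in the cell gives no distribution-free bound. For instance, if $\log X$ is uniform on $[0,a]$, all but one of these balls have mass at most $(\log3)/a$, and $a$ is arbitrary. The next lemma uses the whole cell. It also restricts the mass to an arbitrary set, which in the proof of Theorem 2 is a level set of the likelihood ratio.

**Lemma 2.** *There is a constant $\beta$, depending only on $d$, such that for every $F$ with a density, every Borel set $D$, every $n$, and every $0<t<1$,*

$$\Pr\{X_1\in D,\ nF(V_1\cap D)<t^2/2\}\le(4\beta+2)t.$$

In applications the model has unknown parameters. Let $F^*_\eta$ have the maximum entropy density $C(\eta)\exp\{-\eta'T(x)\}$ on a Borel set $\mathcal X\subset\mathbb R^d$. Assume that this exponential family is minimal and that its natural parameter space has nonempty interior $\mathcal N$.

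Let $\eta(P)\in\mathcal N$ be the parameter whose moments equal the quantized moments $\sum_iP(V_i)T(X_i)$. If there is none, let $\eta(P)$ be a fixed element of $\mathcal N$. The corrected normalized index is

$$ID_{k,n}(P)=1-\exp\left\{-\left[K_{k,n}(P:F^*_{\eta(P)})-c_k\right]^+\right\}.$$

**Theorem 3.** *Let $F$ have a density with finite entropy, and assume $F(\mathcal X)=1$ and $E|T(X)|<\infty$. With probability one, the following hold simultaneously for all sequences $k=k(n)$ with $k/n\to0$.*

(i) *For every compact $\mathcal C\subset\mathcal N$,*

$$\sup_{\eta\in\mathcal C}\left|K_{k,n}(P:F^*_\eta)-c_k-K(F:F^*_\eta)\right|\rightsquigarrow0.$$

(ii) *If $ET(X)=\int T\,dF^*_{\eta_0}$ for some $\eta_0\in\mathcal N$, then*

$$ID_{k,n}(P)\rightsquigarrow1-\exp\{H(F)-H(F^*_{\eta_0})\}.$$

*The limit is zero if and only if $F=F^*_{\eta_0}$.*

Thus the index measures the actual loss of information when the model is false.

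**Remark 2.** The assumption that $F$ has a density cannot be dropped from Theorem 2. Let $F^*$ be uniform on the unit square and $F$ uniform on its lower edge. Then $K(F:F^*)=\infty$, but almost surely $K_{k,n}(P:F^*)\rightsquigarrow0$ when $k\to\infty$ and $k/n\to0$.

## 4. EXAMPLES

Table 2 of Mazzuchi et al. (2008) reports posterior means of the model entropy and of the quantized entropy for three samples of size 500. When the model is correct, Theorem 1(ii) suggests that their difference should be near $c_k$. Table 1 makes the comparison. The constant accounts for nearly all of the large gaps at small $m$.

**TABLE 1** The constant (4) and the differences between the published posterior means

| $m$ | $k$ | $c_k$ | Exponential | Gamma | Lognormal |
|---|---|---|---|---|---|
| 0 | 1 | .693 | .712 | .699 | .720 |
| 1 | 2 | .421 | .429 | .432 | .437 |
| 2 | 4 | .231 | .234 | .248 | .239 |
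| 5 | 10 | .097 | .089 | .105 | .087 |
| 10 | 20 | .049 | .030 | .046 | .020 |

For an example with very heavy tails, let $F$ be uniform on

$$\bigcup_{j\ge1}\left[2^{2^j},\ 2^{2^j}+\frac1{j(j+1)}\right].$$

Then $H(F)=0$, and Devroye and Györfi (2021, Theorem 3) report that the nearest neighbor estimate tends to infinity in probability. Here

$$H([X])=\sum_{j\ge1}\frac{\log\{j(j+1)\}}{j(j+1)}<\infty.$$

By Theorem 1(i), the trimmed Bayes estimate $E_nH_{1,n}(P)+\log2$ tends to zero almost surely.

## 5. CONCLUDING REMARKS

For data with a density, one observation per cell suffices for strongly consistent Bayes estimation of information, provided a universal constant is subtracted. Enlarging the window drives that constant to zero. Tail conditions enter for entropy because Lebesgue measure is infinite.

We have not obtained rates of convergence or the coverage of credible intervals. Condition (7) is only shown to be sufficient. For $d\ge2$ we have no closed form for $c_k$, although (3) can be evaluated by simulation without reference to the data.

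## APPENDIX

We discard the null event on which two interpoint distances coincide or vanish. Unless stated otherwise, $C$ denotes a constant depending only on $d$ and $\mathcal B$.

We use the Besicovitch covering theorem (Mattila, 1995, Theorem 2.7). It provides $\beta=\beta(d)\ge1$ with the following property. If each point of a bounded set is the center of a given closed ball, then a countable subfamily covers the set, and no point of $\mathbb R^d$ lies in more than $\beta$ balls of that subfamily.

Under both window rules,

$$k/2\le k_i\le k,\qquad\text{and each }j\text{ belongs to at most }\beta k\text{ sets }N_i. \tag{A1}$$

This is clear for rank windows and for $k=1$. For nearest neighbor windows it is a lemma of Stone (1977). To prove it, cover $\{X_i:j\in N_i\}$ by balls centered at its points, the ball at $X_i$ containing exactly the observations indexed by $N_i$. All these balls contain $X_j$, so at most $\beta$ are needed.

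It follows from (A1) that, for every measure $\mu$,

$$\sum_i\mu(W_i)/k_i\le2\beta\mu(\mathbb R^d). \tag{A2}$$

**Proof of Lemma 2.** For later use, let $M\ge n$ be an integer. Put $u=t/M$ and $v=t^2/M$. Let $B_y$ be the smallest closed ball centered at $y$ with $F(B_y)=u$. Its radius is positive and is a Lipschitz function of $y$. Define

$$R(x)=\{y\in D:x\in B_y\},\qquad S=\{x\in D:F(R(x))\le v\}.$$

The balls $B_y$, $y\in R(x)$, all contain $x$. Hence any bounded part of $R(x)$ is covered by at most $\beta$ of them, and $F(R(x))\le\beta u$.

By Fubini's theorem,

$$\int_SF(S\cap B_y)\,dF(y)=\int_SF(S\cap R(x))\,dF(x)\le vF(S).$$

Markov's inequality shows that $S'=\{y\in S:F(S\cap B_y)\le2v\}$ satisfies $F(S')\ge F(S)/2$. Cover a bounded part of $S'$ by balls $B_y$, $y\in S'$, with overlap at most $\beta$. Each ball has mass $u$, so there are at most $\beta/u$ of them. Each meets $S$ in mass at most $2v$. Therefore

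$$F(S)\le2F(S')\le4\beta v/u=4\beta t. \tag{A3}$$

Set $\kappa(x,z)=F(R(x)\cap R(z))/F(R(x))$ for $x\in D\setminus S$, and $\kappa(x,z)=0$ otherwise. Fubini's theorem gives $\int F(R(x)\cap R(z))\,dF(z)=uF(R(x))$. Consequently,

$$0\le\kappa\le1,\qquad\int\kappa(x,z)\,dF(z)\le\frac tM,\qquad\int\kappa(x,z)\,dF(x)\le\frac\beta M. \tag{A4}$$

The last bound holds because that integral is at most $uF(R(z))/v\le\beta u^2/v$.

Let $j\le n$. If $y$ belongs to $R(X_j)$ and to no other $R(X_l)$, $l\le M$, then $X_j$ is the only one of these observations in $B_y$. So $y\in V_j$, and

$$F(V_j\cap D)\ge F(R(X_j))-\sum_{l\le M,\,l\ne j}F(R(X_j)\cap R(X_l)).$$

It follows that

$$\mathbf 1\{X_j\in D,\ F(V_j\cap D)<v/2\}\le\mathbf 1_S(X_j)+2\sum_{l\le M,\,l\ne j}\kappa(X_j,X_l). \tag{A5}$$

Taking expectations with $M=n$ proves the lemma. ∎

We now treat three cases together, each under the hypotheses of its theorem.

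| Case | Result | $\nu$ | $A_i$ |
|---|---|---|---|
| (K) | Theorem 2 | $F^*$ | $F^*(W_i)$ |
| (H) | Theorem 1(i) | $\lambda$ | $\lambda(W_i\cap B(X_i,1))$ |
| (L) | Theorem 1(ii) | $\lambda$ | $\lambda(W_i\cap[\xi_0,\xi_n])$ |

By Fubini's theorem, $\nu$ almost surely gives no mass to cell boundaries. Let $g$ be the density of the absolutely continuous part of $\nu$. Put

$$h=g/f\ \text{ on }\{f>0\},\qquad\Lambda=-E\log h(X),\qquad w_i=nA_i/k_i,\qquad U_k=\lambda(\mathcal W_k)/k,$$

with $U_k$ independent of $X$.

In the three cases we have, respectively, $Eh(X)\le1$, $E[p(X)h(X)]\le1$, and $E[(1+|X|)^{-2}h(X)]\le2$. The hypotheses therefore give $E\log^+h(X)<\infty$, so $\Lambda\in(-\infty,\infty]$. In case (K), $\Lambda=K(F:F^*)$. In the other cases, $\Lambda=-H(F)$.

A sequence of pairs $(k,n)$ is *admissible* if $n\to\infty$, $k/n\to0$, and, in case (L), the end points satisfy (8). The null sets in Lemmas 3–5 do not depend on the sequence.

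**Lemma 3.** *With probability one, along every admissible sequence,*

$$\lim_{\tau\to\infty}\limsup\frac1n\sum_i(\log w_i-\tau)^+=0.$$

*Proof.* If $w_i\le z_ie^{q_i}$, then $(\log w_i-2\tau)^+\le e^{-\tau}z_i+(q_i-\tau)^+$. It suffices to find such numbers with $n^{-1}\sum z_i\le C$ and $\lim_\tau\limsup n^{-1}\sum(q_i-\tau)^+=0$.

In case (K), take $z_i=w_i$ and $q_i=0$, and use (A2).

In case (H), take $z_i=p(X_i)w_i$ and $q_i=-\log p(X_i)$. For a lattice cube $Q$, apply (A2) to Lebesgue measure on the concentric cube of side 3. This gives $\sum_{X_i\in Q}A_i/k_i\le2\beta3^d$. Multiplying by $F(Q)$ and summing over $Q$ gives $n^{-1}\sum z_i\le2\beta3^d$. The condition on $q_i$ follows from (7) and the strong law.

In case (L), let $\mu$ have density $(1+|x|)^{-2}$. Take $z_i=n\mu(W_i)/k_i$, to which (A2) applies. Let $q_i$ be the larger value of $2\log(1+|x|)$ at the two ends of $W_i\cap[\xi_0,\xi_n]$. Each midpoint of consecutive observations is an end of at most two windows. Each of $\xi_0,\xi_n$ is an end of at most $k$. Hence

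$$\sum_i(q_i-\tau)^+\le4\sum_j\{2\log(1+|X_j|)-\tau\}^++4k\log(2+|\xi_0|+|\xi_n|).$$

The strong law and (8) complete the proof. ∎

**Lemma 4.** *If $\Lambda<\infty$, then with probability one*

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}\ \sup\frac1n\sum_i(-\log w_i-\tau)^+=0.$$

*The supremum is over all window sizes $k\le n$ and, in case (L), all end points enclosing the data.*

*Proof.* We first reduce the problem to single cells. In case (K), let $a_j=F^*(V_j)$. In the other cases, let $\delta_j$ be the distance from $X_j$ to its nearest neighbor, and let $a_j$ be the volume of $B(X_j,\min(\delta_j,1)/2)$. The interior of this ball lies in $V_j$.

We have $A_i\ge\frac12\sum_{j\in N_i}a_j$ in cases (K) and (L). The same holds in case (H) if all nuclei of the window lie in $B(X_i,1/2)$. If they do not, a nearest neighbor window contains $B(X_i,1/4)$, and a rank window contains an interval of length $1/2$ ending at $X_i$. Then $w_i\ge A_i\ge\lambda(B(0,1/4))$.

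The function $\Phi_\tau(w)=(-\log w-\tau)^+$ is convex and nonincreasing. For large $\tau$, Jensen's inequality and (A1) therefore give

$$\sum_i\Phi_\tau(w_i)\le2\beta\sum_j\Phi_\tau(na_j/2). \tag{A6}$$

The right side involves neither $k$ nor the end points.

Let $M$ be the power of two with $M/2<n\le M$. For integers $s\ge1$, put $D_s=\{f>0,\ h\ge e^{-s}\}$. We claim that, for large $M$ and all $s$,

$$\#\{j\le n:2^dMa_j<e^{-3s}\}\le2\beta\,\#\{j\le M:X_j\notin D_s\}+Z_{M,s}. \tag{A7}$$

Here

$$Z_{M,s}=\sum_{j\le M}\mathbf 1_S(X_j)+2\sum_{j,l\le M,\ j\ne l}\kappa(X_j,X_l),$$

where $S$ and $\kappa$ are nonrandom, depend on $n$ only through $M$, and satisfy $F(S)\le4\beta t$ and (A4) with $t=e^{-s}$.

In case (K), the claim follows from (A5) with $D=D_s$, because $a_j\ge e^{-s}F(V_j\cap D_s)$.

In the other cases, define $r$ by $\lambda(B(0,r))=e^{-2s}/M$, so that $r<1$ for large $M$. Take $S=\emptyset$ and $\kappa(x,z)=\mathbf 1\{x,z\in D_s,\ |x-z|\le r\}$. Since $f\le e^s$ on $D_s$, (A4) holds. An index counted on the left of (A7) has $\delta_j<r$. If $X_j$ and its nearest neighbor both lie in $D_s$, the index is counted by $Z_{M,s}$. By (A1) for nearest neighbor windows of size two, the first term on the right bounds the number of remaining indices. This proves the claim.

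We have $EZ_{M,s}\le CMt$. To bound the variance, consider two terms $\kappa(X_j,X_l)$. They are independent if their indices are disjoint. By (A4), their product has mean at most $\beta t/M^2$ if they share one index, and at most $t/M$ if they share both. There are at most $4M^3$ and $2M^2$ such pairs, respectively. Together with $F(S)\le4\beta t$, this gives $\operatorname{Var}Z_{M,s}\le CMt$. Hence

$$E\,\frac1M\sum_{s\ge1}|Z_{M,s}-EZ_{M,s}|\le CM^{-1/2}.$$

This is summable over powers of two. Thus, almost surely, for every integer $s_0\ge1$,

$$\limsup_M\frac1M\sum_{s\ge s_0}Z_{M,s}\le Ce^{-s_0}. \tag{A8}$$

Finally, put $t_j=-\frac13\log(2^dMa_j)$. Then $-\log(na_j/2)\le3t_j+d+2$. For $\tau\ge3s_0+d+2$,

$$\Phi_\tau(na_j/2)\le3(t_j-s_0)^+\le3\sum_{s\ge s_0}\mathbf 1\{t_j>s\}.$$

By (A6)–(A8) and the strong law, the upper limit in the lemma is, for large $\tau$, at most

$$C\,E\{-\log h(X)-s_0+1\}^++Ce^{-s_0}.$$

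Since $\Lambda<\infty$, this tends to zero as $s_0\to\infty$. ∎

The next proof uses Poisson approximation at Lebesgue points, as in Penrose and Yukich (2003).

**Lemma 5.** *Let $\phi:[0,\infty]\to\mathbb R$ be continuous. With probability one, along every admissible sequence, $n^{-1}\sum_i\phi(w_i)$ tends to $E\phi(h(X)U_k)$ if $k$ is constant, and to $E\phi(h(X))$ if $k\to\infty$.*

*Proof.* Assume $|\phi|\le1$. If $W_i\subset B(X_i,1/2)$, then $k_i=k$ and $w_i=n\nu(W_i)/k$ in all three cases.

*Step 1: Localization.* The observations in $B(X_i,3s)$ determine whether $W_i\subset B(X_i,s)$, and they determine $W_i$ when this holds. Indeed, they determine whether $N_i$ indexes $k$ points of $B(X_i,s)$, and which points. They also determine the tessellation inside $B(X_i,3s/2)$. By convexity, a cell with nucleus in $B(X_i,s)$ leaves that ball exactly when it meets $B(X_i,3s/2)\setminus B(X_i,s)$.

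Let $L=\lceil n^{1/3}\rceil$, and let $\rho_i$ be the radius of the smallest ball centered at $X_i$ that contains $L$ observations. Call $i$ *localized* if $W_i\subset B(X_i,\min(\rho_i/3,1/2))$. This event, and $w_i$ on this event, depend only on $X_i$ and those $L$ observations.

Suppose that $\chi_i\in[-1,1]$ is one fixed function of $X_i$ and those $L$ observations. By (A1), replacing an observation by an independent copy almost surely changes at most $2\beta L$ of the $\chi_i$. The Doob martingale of $\sum\chi_i$ thus has increments bounded by $4\beta L$. The Azuma–Hoeffding inequality gives

$$\Pr\left\{\left|\frac1n\sum_i\chi_i-E\chi_1\right|>\epsilon\right\}\le2\exp\left(-\frac{n\epsilon^2}{32\beta^2L^2}\right). \tag{A9}$$

The bound remains summable after multiplication by $n$.

By the Lebesgue differentiation theorem, $F$-almost every $x$ satisfies $0<f(x)<\infty$, $g(x)<\infty$, and

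$$|F-f(x)\lambda|(B(x,r))+|\nu-g(x)\lambda|(B(x,r))=o(r^d)\quad\text{as }r\to0. \tag{A10}$$

Here $|\cdot|$ denotes the total variation measure. Call such a point regular.

*Step 2: Constant $k$.* Condition on $X_1=x$, with $x$ regular, and rescale by $y\mapsto(nf(x))^{1/d}(y-x)$. Fix $R>0$. The number of other observations in the rescaled ball $B(0,3R)$ is binomial, with mean tending to the volume of that ball. By (A10), their conditional density tends in $L_1$ to the uniform density. They can therefore be coupled to agree with the unit Poisson process on this ball, with probability tending to one.

Suppose the coupling succeeds and $\mathcal W_k\subset B(0,R)$. By Step 1, the rescaled $W_1$ equals $\mathcal W_k$. Index 1 is then localized, apart from an event of vanishing probability, because $L\to\infty$. By (A10), $n\nu(W_1)-h(x)\lambda(\mathcal W_k)\to0$ uniformly on the event considered.

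Poisson–Voronoi cells are almost surely bounded, so we may let $R\to\infty$. Integrating over $x$ gives

$$E[\phi(w_1)\mathbf 1\{1\text{ is localized}\}]\to E\phi(h(X)U_k).$$

By (A9) and the Borel–Cantelli lemma, the corresponding sample averages converge almost surely. The choice $\phi=1$ shows that the proportion of localized indices tends to one. This proves the first assertion.

*Step 3: Growing $k$.* Fix $\delta>0$. Say that $i$ *succeeds* if $W_i\subset B(X_i,1/2)$, $|\phi(w_i)-\phi(h(X_i))|\le\delta$, and, when $k\le n^{1/4}$, $i$ is localized. We claim that there are $C_1,C_2>0$, not depending on $x$, such that for each regular $x$ and some $\alpha(x)>0$,

$$\Pr\{1\text{ fails}\mid X_1=x\}\le C_1e^{-C_2k}\qquad\text{whenever }k/n\le\alpha(x). \tag{A11}$$

Choose $\epsilon\in(0,1/4)$ so that $|\phi(aw)-\phi(w)|\le\delta/2$ for all $w$ and all $a\in[(1-2\epsilon)^d,(1+2\epsilon)^d]$. Define $r$ by $nf(x)\lambda(B(x,r))=k$. Consider three events:

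(a) Every point of $B(x,2r)$ is within $\epsilon r$ of an observation.

(b) $N_1$ indexes all observations in $B(x,(1-\epsilon)r)$ and none outside $B(x,(1+\epsilon)r)$.

(c) $B(x,6r)$ contains at most $2\cdot6^dk$ observations.

To obtain them, take the balls of radius $\epsilon r/2$ centered at an $\epsilon r/2$-net of $B(x,2r)$, the balls $B(x,(1\pm\epsilon)r)$, and $B(x,6r)$. For rank windows, also take the left and right halves of $B(x,(1\pm\epsilon)r)$. The number of these sets depends only on $d$ and $\epsilon$. For $k$ above a constant depending on $d$ and $\epsilon$, events (a)–(c) hold if the number of $X_2,\dots,X_n$ in each set is within relative error $\epsilon/4$ of $nf(x)$ times its volume. By (A10) and the binomial Chernoff bound, this has probability at least $1-C_1e^{-C_2k}$ when $k/n$ is small. Increasing $C_1$ covers the remaining values of $k$.

Under (a) and (b), points of $B(x,(1-2\epsilon)r)$ belong to $W_1$, while points with $(1+2\epsilon)r<|y-x|\le2r$ do not. The cells of the window are convex and have nuclei in $B(x,(1+\epsilon)r)$. Hence

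$$B(x,(1-2\epsilon)r)\subset W_1\subset B(x,(1+2\epsilon)r).$$

For small $k/n$ we have $2r\le1/2$, and (A10) gives $|\phi(w_1)-\phi(h(x))|\le\delta$. Small $k/n$ also forces $n$ to be large. So if $k\le n^{1/4}$, event (c) gives $\rho_1>6r$, and index 1 is localized. This proves (A11).

Let $G_\alpha$ be the set of regular $x$ at which the inequality in (A11) holds for all pairs with $k/n\le\alpha$. These sets are measurable, and $F(G_\alpha)\uparrow1$ as $\alpha\downarrow0$. Put $\chi_i=\mathbf 1\{X_i\in G_\alpha,\ i\text{ fails}\}$.

For $k\le n^{1/4}$, (A9) applies. It shows that almost surely $n^{-1}\sum\chi_i\le C_1e^{-C_2k}+o(1)$, uniformly in these $k$. The probability that some $\chi_i$ equals one for some $n^{1/4}<k\le\alpha n$ is at most $C_1n^2\exp(-C_2n^{1/4})$, which is summable.

Thus, almost surely, along every admissible sequence with $k\to\infty$, the proportion of failures has upper limit at most $1-F(G_\alpha)$. Let $\alpha$ and then $\delta$ tend to zero through rational values. The strong law for $\phi(h(X_i))$ completes the proof. ∎

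For the posterior calculations, write $P_i=P(V_i)$ and $p_i=E_nP_i=(1+b_i)/(n+\mathcal B)$. Then

$$p_i\le\frac{1+\mathcal B}n,\qquad\sum_i\left|p_i-\frac1n\right|\le\frac{2\mathcal B}n. \tag{A12}$$

If $|l_i|\le\tau$, the Dirichlet variance of $\sum P_il_i$ is at most $\tau^2/(n+\mathcal B+1)$. Therefore

$$E_n\left|\sum_iP_il_i-\frac1n\sum_il_i\right|\le\tau\left(n^{-1/2}+\frac{2\mathcal B}n\right). \tag{A13}$$

**Lemma 6.** *Let $J=\sum_iP_i\log\{nP(W_i)/k_i\}$ and $e_k=\psi(k+1)-\log k$. Then $E_n|J-e_k|\le Cn^{-1/4}$ for all window sizes $k\le n$.*

*Proof.* By (6),

$$E_nJ=\sum_ip_i[\psi(k_i+\bar b_i+1)-\log k_i]+\log n-\psi(n+\mathcal B+1).$$

We have $0<e_k<1/k$ and $0\le\psi(k_i+\bar b_i+1)-\psi(k_i+1)\le\bar b_i/k_i$. By (A2), $\sum\bar b_i/k_i\le2\beta\mathcal B$. Fewer than $k$ indices have $k_i\ne k$, and for them $|e_{k_i}-e_k|\le2/k$. With (A12), these facts give $|E_nJ-e_k|\le C/n$.

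Represent $P_i$ as $\Gamma_i/\Sigma$, where the $\Gamma_i$ are independent gamma variables with shapes $1+b_i$ and unit scale. Their sum $\Sigma$ is independent of $(P_i)$. Put $Y_i=\Gamma_i\log(k_i^{-1}\sum_{j\in N_i}\Gamma_j)$. Then

$$\frac1n\sum_iY_i=\frac\Sigma n\left(J+\log\frac\Sigma n\right).$$

The conditional mean of this variable given $(P_i)$ is $(1+\mathcal B/n)J$ plus a constant. Hence $\operatorname{Var}_nJ\le\operatorname{Var}_n(n^{-1}\sum Y_i)$.

The logarithm of a gamma variable with shape $a$ has mean $\psi(a)$ and fourth central moment $3\psi'(a)^2+\psi'''(a)$. For $a\in[k_i,k_i+\mathcal B]$, this moment is at most $C/k^2$, and $|\psi(a)-\log k_i|\le C/k$. Since $E_n\Gamma_i^4\le C$, the Cauchy–Schwarz inequality gives $E_nY_i^2\le C/k$.

By (A1), each $N_i$ meets at most $\beta k^2$ sets $N_j$. Consequently,

$$\operatorname{Var}_nJ\le\frac{C\min(n,\beta k^2)}{nk}\le Cn^{-1/2},$$

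which proves the lemma. ∎

**Proof of Lemma 1.** (i) Use case (K) with $F=F^*$ uniform on a cube, so that $h=1$. For fixed $k$, Lemmas 3 and 4 give $\limsup n^{-1}\sum|\log w_i|<\infty$. Applying Lemma 5 to $\min(|\log w|,\tau)$ and letting $\tau\to\infty$ shows that $E|\log U_k|<\infty$.

By the same lemmas and truncation, $n^{-1}\sum\log w_i$ tends almost surely to $E\log U_k$ for each fixed $k$, and to zero along every admissible sequence with $k\to\infty$. Fix an outcome where all these limits hold. For each $k$, choose $n\ge k^2$ so that the average is within $1/k$ of $E\log U_k$. These pairs are admissible, so $E\log U_k\to0$. Hence $c_k=e_k-E\log U_k\to0$.

For $k=1$ we have $\sum w_i=n$. Jensen's inequality gives $E\log U_1\le0$, and so $c_1\ge\psi(2)$.

(ii) A Poisson rank window consists of $k-1$ full gaps and two half gaps. The $k+1$ gaps are independent standard exponential variables. Thus $\lambda(\mathcal W_k)=\Gamma(1-Y/2)$, where $\Gamma$ is gamma with shape $k+1$ and $Y$ is Beta$(2,k-1)$, with $Y=1$ when $k=1$. Therefore $c_k=-E\log(1-Y/2)$. Expanding the logarithm and using $EY^j=(j+1)!\,k!/(k+j)!$ gives (4). ∎

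**Proofs of Theorems 1 and 2.** Put $l_i=-\log w_i$ and

$$\Psi_n=\sum_iP_i\log\frac{P(W_i)}{A_i}=J+\sum_iP_il_i.$$

In each case we must show that $\Psi_n-c_k\rightsquigarrow\Lambda$.

Let $[l]_\tau=\max(-\tau,\min(l,\tau))$. Work on the event of probability one where Lemma 3 holds, Lemma 4 holds if $\Lambda<\infty$, and Lemma 5 holds for $\phi(w)=[-\log w]_\tau$ for all integers $\tau\ge1$. Every subsequence of an admissible sequence has a further subsequence on which $k$ is constant or tends to infinity. It suffices to treat these two situations.

Decompose

$$\Psi_n-c_k=\left\{J-c_k+\sum_iP_i[l_i]_\tau\right\}+\sum_iP_i(l_i-\tau)^+-\sum_iP_i(-l_i-\tau)^+. \tag{A14}$$

By (A13) and Lemmas 1, 5, and 6, the term in braces converges in the sense of $\rightsquigarrow$ to

$$\Lambda_\tau=\begin{cases}E\log U_k+E[-\log h(X)-\log U_k]_\tau,&k\text{ constant},\\ E[-\log h(X)]_\tau,&k\to\infty.\end{cases}$$

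Since $E\log^+h(X)$ and $E|\log U_k|$ are finite, $\Lambda_\tau\to\Lambda$ as $\tau\to\infty$.

By (A12) and Lemma 3, the upper limit of the posterior mean of the last sum in (A14) tends to zero as $\tau\to\infty$. If $\Lambda<\infty$, Lemma 4 gives the same conclusion for the preceding sum. Hence $E_n|\Psi_n-c_k-\Lambda|\to0$.

If $\Lambda=\infty$, drop that preceding sum, which is nonnegative. For every real $t$ we obtain

$$\limsup E_n(t-\Psi_n+c_k)^+\le(t-\Lambda_\tau)^++\epsilon_\tau,$$

where $\epsilon_\tau\to0$. Letting $\tau\to\infty$ completes the proof. ∎

**Proof of Theorem 3.** (i) We use the standard passage from pointwise to locally uniform convergence of concave functions. We have

$$K(F:F^*_\eta)=-H(F)-\log C(\eta)+\eta'ET(X)<\infty.$$

Almost surely every $X_i$ lies in the support of $F$. Then $F(W_i)>0$, and hence $F^*_\eta(W_i)>0$ for all $\eta$.

Let $\Delta(\eta)=K_{k,n}(P:F^*_\eta)-c_k-K(F:F^*_\eta)$. Up to an affine function of $\eta$, it equals

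$$-\sum_iP_i\log\int_{W_i\cap\mathcal X}e^{-\eta'T(x)}\,dx.$$

It is therefore concave, by Hölder's inequality. On a closed cube in $\mathcal N$ with center $\bar\eta$ and vertices $\eta_v$, concavity gives

$$\min_v\Delta(\eta_v)\le\Delta(\eta)\le2\Delta(\bar\eta)-\Delta(2\bar\eta-\eta)\le2\Delta(\bar\eta)-\min_v\Delta(\eta_v).$$

Apply Theorem 2 at all rational points of $\mathcal N$. Any compact $\mathcal C\subset\mathcal N$ is covered by finitely many such cubes with rational vertices, and (i) follows.

(ii) Truncate each coordinate of $T(X_i)$ as in (A14). Then (A12), (A13), and the strong law give $\sum P_iT(X_i)\rightsquigarrow ET(X)$ coordinatewise, almost surely.

The moment map of a minimal exponential family is injective on $\mathcal N$ and has nonsingular derivative. Its inverse is thus defined and continuous near $ET(X)$, so $\eta(P)\to\eta_0$ in posterior probability. By (i), $K_{k,n}(P:F^*_{\eta(P)})-c_k$ tends in posterior probability to

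$$K(F:F^*_{\eta_0})=H(F^*_{\eta_0})-H(F).$$

The index is a bounded continuous function of this quantity, which gives the stated convergence. Finally, $K(F:F^*_{\eta_0})=0$ exactly when $F=F^*_{\eta_0}$. ∎

**Proof of Remark 1.** (i) The sample is almost surely dense in $[0,1]$, so the largest cell length in $[0,1]$ tends to zero. The limit is given by Theorem 1(ii), with $c_1=\log2$.

(ii) We have $E_nH^\xi_{2m,n}(P)=\sum p_i\log w_i-E_nJ$. By Lemmas 4 and 6 and (A12), both $E_nJ$ and the total of the negative terms remain bounded almost surely. Each of the top $m$ windows contains $[y_{n-m+1},y_n]$. For standard logistic data, $y_n=\log n+O_p(1)$ and $y_{n-m+1}=\log(n/m)+O_p(1)$. With probability tending to one, these windows therefore contribute at least

$$\frac m{n+\mathcal B}\log\left(\tfrac12\log n\right),$$

which tends to infinity. ∎

**Proof of Remark 2.** The cells are vertical strips. Hence (9) equals the one-dimensional statistic, with nearest neighbor windows, for which both the data distribution and the model are uniform on $[0,1]$. Theorem 2 and Lemma 1 give the limit zero. ∎
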